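# The worst-case cost of enlargement errors for the null point problem in uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how fast a zero of one maximal monotone operator can be approximated when its metric resolvent, with a fixed parameter, is computed only up to an $\varepsilon$-enlargement. Suppose that the space is smooth, that its modulus of convexity has power type $q\ge2$, and that a zero lies within distance $R$ of the starting point. We give a shrinking projection method whose residual after $n$ inexact evaluations is at most a constant times
$$\frac Rn+\sqrt\varepsilon+\Big(\frac{R^{q+2}\varepsilon^{q-2}}{n^4}\Big)^{1/(3q-2)}.$$
For each $q$ we construct such a space in which, for $\varepsilon\le R^2$, no deterministic method improves this bound by more than a constant factor. When the tolerances decrease to zero, a variant converges strongly to the nearest zero.

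**Keywords** Maximal monotone operator · Metric resolvent · $\varepsilon$-enlargement · Shrinking projection method · Oracle complexity

**Mathematics Subject Classification (2020)** 47H05 · 47J25 · 46B20 · 90C60

## 1 Introduction

Let $E$ be a uniformly convex and smooth real Banach space with normalized duality mapping $J$. For a maximal monotone operator $A:E\to2^{E^*}$, the null point problem is the following:
$$\text{Find an element } x^*\in S=A^{-1}0. \tag{1}$$
The metric resolvent $Q$ of $A$ is defined by $J(x-Qx)\in AQx$. We measure accuracy by the residual $\operatorname{res}(x)=\|x-Qx\|$, which vanishes exactly on $S$.

Resolvents can seldom be evaluated exactly. Burachik, Iusem and Svaiter [2, 3] introduced the enlargement
$$A^\varepsilon y=\{u\in E^*:\langle y-z,u-v\rangle\ge-\varepsilon\ \text{ whenever } v\in Az\},$$
which allows $Qx$ to be replaced by any point $y$ with
$$J(x-y)\in A^\varepsilon y. \tag{2}$$
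Any other fixed resolvent parameter $\lambda$ is covered by replacing $A,\varepsilon$ with $\lambda A,\lambda\varepsilon$.

In 2019, Tuyen, Ha and Thuy combined such steps with the shrinking projection method of [21] and proved the following result.

**Theorem 1.1** [23] *Consider a solvable split common null point problem for finitely many maximal monotone operators on two uniformly convex and smooth Banach spaces. Suppose that the resolvent parameters $\lambda_n,\mu_n$ and the step sizes are bounded away from zero, that the step sizes are bounded, and that the enlargement tolerances satisfy $(\lambda_n+\mu_n)\varepsilon_n\to0$. Then Algorithm 1 of [23] converges strongly to the solution nearest to its starting point.*

The errors in this theorem need not be summable, but no rate is given.

In Hilbert spaces with exact resolvents, the optimal residual after $n$ evaluations has order $R/n$, where $R$ bounds the initial distance to $S$; see Kim [9], Lieder [12], and Park and Ryu [17]. Marques Alves, Monteiro and Svaiter [14] reach this order, up to a logarithm, under a relative error criterion with enlargements. Yang et al. [24] retain it under weighted summability of the errors. Le, Mordukhovich and Théra [11] treat nonsummable errors by Tikhonov regularization. All of these results concern Hilbert spaces.

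For non-Euclidean resolvents in finite dimensions, Laude and Patrinos [10] allow enlargements and prove subsequential convergence and local rates. For smooth convex minimization, Devolder, Glineur and Nesterov [5] showed that acceleration forces oracle errors to accumulate.

These results lead to two questions.

**Question 1.** What is the smallest residual that $n$ steps of the form (2) can guarantee?

**Question 2.** Is the error tolerance of the shrinking projection method compatible with acceleration, and does the answer depend on the space?

To make them precise, we consider deterministic methods that know $E$, $R$, $\varepsilon$ and $x_0$. In one *call*, the method selects $x$ and receives some $y$ satisfying (2). After at most $n$ calls it outputs a point. Computations that do not involve $A$ are free. Let $\mathcal E_n(E,R,\varepsilon)$ be the infimum, over these methods, of the worst residual of the output. The worst case ranges over all $A$ with $\operatorname{dist}(x_0,A^{-1}0)\le R$ and all admissible answers. With the convention $\varepsilon^0=1$, put
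$$\Phi_q(R,\varepsilon,n)=\frac Rn+\sqrt\varepsilon+\Big(\frac{R^{q+2}\varepsilon^{q-2}}{n^4}\Big)^{1/(3q-2)}.$$

**Theorem 1.2** *Let $q\ge2$. The following hold for all $n\ge1$, $R>0$ and $0\le\varepsilon\le R^2$.*

(i) *If $E$ is smooth and $q$-uniformly convex, then $\mathcal E_n(E,R,\varepsilon)\le C_E\,\Phi_q(R,\varepsilon,n)$.*

(ii) *There is a smooth and $q$-uniformly convex space $Z_q$, depending only on $q$, such that $\mathcal E_n(Z_q,R,\varepsilon)\ge c_q\Phi_q(R,\varepsilon,n)$ with $c_q>0$.*

(iii) *The supremum of $\mathcal E_n(E,R,\varepsilon)$ over all uniformly convex and smooth spaces equals $R/n+(R\varepsilon)^{1/3}$ up to absolute constant factors.*

For $q=2$ the bound has order $R/n+\sqrt\varepsilon$, so the errors do not accumulate. This covers Hilbert spaces and $L_p$ with $1<p\le2$, where tolerances of order $R^2/n^2$ preserve the rate $R/n$. In $Z_q$ with $q>2$, however close $q$ is to $2$, that rate requires tolerances of order $R^2/n^3$. We also prove that the bound $O(R/n+\sqrt\varepsilon)$ fails in every $\ell_p$ with $p>2$, although we do not determine the exact order there. Our upper bounds concern one operator and are not asserted for the general split problem.

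Several ingredients come from earlier work. The inner loop is Halpern's iteration [8], analyzed with the potential used in Hilbert spaces in [6, 17]. Accumulating regularization terms goes back to Allen-Zhu [1]; see [4] for minimax problems. The averaging weights are accuracy certificates in the sense of [16]. The lower bound follows the resisting oracle principle of [7, 15]. Its new elements are the way in which the tolerance conceals coordinates and a norm for which this concealment costs the least.

Section 2 collects auxiliary facts. Section 3 contains the algorithm, its analysis and a general lower bound. Section 4 treats strong convergence, minimization and variational inequalities. The examples of Section 5 complete the proof of Theorem 1.2.

## 2 Preliminaries

Throughout, $E$ is uniformly convex and smooth. Thus $E$ is reflexive, $J$ is a bijection, and $J^{-1}$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$ on $E^*$. We write $P_C$ for the metric projection onto $C$ and put $q'=q/(q-1)$. The modulus of convexity is
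$$\delta(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|\le1,\ \|y\|\le1,\ \|x-y\|\ge t\},\qquad 0<t\le2.$$
The space is *$q$-uniformly convex* if $\delta(t)\ge a_0t^q$ for some $a_0>0$. We use the following known facts.

(F1) In a reflexive space, the sum of two maximal monotone operators is maximal monotone if one of them is everywhere defined. The metric resolvents of a maximal monotone operator on $E$ are everywhere defined [18].

(F2) The function $\delta(t)/t$ is nondecreasing [13, Section 1.e].

(F3) Suppose that a Banach space satisfies $\|u+v\|+\|u-v\|\le2+C\|v\|^{q'}$ whenever $\|v\|\le\|u\|=1$. Then it is reflexive and its dual is $q$-uniformly convex [13, Section 1.e].

(F4) If closed convex sets $D_s\subset E$ decrease to a nonempty set $D$, then $P_{D_s}x\to P_Dx$ for every $x$ [22]; see also [23, Lemma 3.1].

(F5) If $W\subset\mathbb R^N$ is nonempty, compact and convex, and $F:W\to\mathbb R^N$ is continuous, then some $w\in W$ minimizes $\langle F(w),\cdot\rangle$ on $W$. This follows from Brouwer's theorem.

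Our upper bounds allow answers more general than (2).

**Definition 2.1** A pair $(y,u)\in E\times E^*$ is an *$\varepsilon$-step at $x$* if
$$u\in A^\varepsilon y,\qquad \tfrac12\|x-y\|^2+\tfrac12\|u\|^2-\langle x-y,u\rangle\le\varepsilon. \tag{3}$$

Inclusion (2) is the case $u=J(x-y)$. In a Hilbert space the second condition reads $\|u+y-x\|^2\le2\varepsilon$. So (3) also covers the error measures of Rockafellar [19] and of Solodov and Svaiter [20], with absolute tolerances, provided that $u$ is returned together with $y$.

**Lemma 2.2**

(i) *If $u_1\in A^\varepsilon y_1$ and $u_2\in A^\varepsilon y_2$, then $\langle y_1-y_2,u_1-u_2\rangle\ge-4\varepsilon$* (cf. [3]).

(ii) *If $(y,u)$ is an $\varepsilon$-step at $x$, then $\|x-y\|\le\|u\|+\sqrt{2\varepsilon}$ and $|\operatorname{res}(x)-\|u\||\le2\sqrt\varepsilon$.*

(iii) *We have $\operatorname{res}(x)\le\operatorname{dist}(x,S)$. If $v\in Az$, $\|v\|\le r$ and $\|x-z\|\le r$, then $\operatorname{res}(x)\le3r$.*

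*Proof* (i) Let $(\bar y,\bar u)$ be the midpoint of the two pairs. For $v\in Az$, averaging gives
$$\langle\bar y-z,\bar u-v\rangle\ge-\varepsilon-\tfrac14\langle y_1-y_2,u_1-u_2\rangle.$$
If the right side were positive, maximality would give $\bar u\in A\bar y$. The choice $(z,v)=(\bar y,\bar u)$ would then be contradictory.

(ii) By (3), $\frac12(\|x-y\|-\|u\|)^2\le\varepsilon$. Put $d=x-Qx$ and $s=\|d\|$. Since $Jd\in AQx$, (3) also gives
$$\varepsilon\ge\langle x-y-d,u-Jd\rangle\ge\tfrac12(\|x-y\|-s)^2+\tfrac12(\|u\|-s)^2-\varepsilon.$$

(iii) From $\langle x-d-z,Jd-v\rangle\ge0$ we obtain $s^2\le s\|x-z\|+(\|x-z\|+s)\|v\|$. Both assertions follow. □

We fix the constants
$$\gamma=2^{-8}\delta(1/4)^2,\qquad \eta=2^{-10}\gamma.$$

**Lemma 2.3** *If $\|x\|,\|z\|\le1$, then $\langle x-z,Jx-Jz\rangle\ge\gamma(\|x-z\|-\frac14)$.*

*Proof* We may assume that $\|x-z\|\ge\frac14$ and $s:=\|x\|\ge\|z\|$, so that $s\ge\frac18$. Put $\delta_0=\delta(1/4)$ and $w=(x+z)/2$. Then $\|w\|\le s(1-\delta_0)$. The subgradient inequalities for $\frac12\|\cdot\|^2$ at $x$ and $z$ give
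$$\langle x-z,Jx-Jz\rangle\ge\|x\|^2+\|z\|^2-2\|w\|^2.$$
If $\|z\|\le s(1-\delta_0)$, the right side is at least $\frac12(s-\|z\|)^2\ge\delta_0^2/128$. Otherwise $\|z\|\ge\|w\|$, and it is at least $s^2-\|w\|^2\ge\delta_0/64$. In both cases it is at least $2\gamma\ge\gamma\|x-z\|$. □

## 3 Main results

### 3.1 The algorithm

Let $x_0\in E$, $\varepsilon\ge0$ and $r,R>0$ satisfy the condition

(C) $\quad\sqrt\varepsilon/\eta\le r\le R$.

Put
$$\theta=\min\Big\{1,\Big(\frac{r^3}{R\varepsilon}\Big)^{1/4}\Big\},$$
with $\theta=1$ if $\varepsilon=0$. Let $\rho_j=2^{-j}R$, and let $\ell$ be the least integer $j\ge0$ with $\rho_j\le r$. For $0\le j<\ell$ define
$$r_j=\frac r{20}\Big[\Big(\frac{\rho_j}R\Big)^{1/4}+\frac r{\rho_j}\Big],\qquad \Delta_j=8\eta\theta\rho_j,\qquad k_j=\Big\lceil\frac{\eta\theta^2\rho_j}{4r_j}\Big\rceil.$$
These definitions and the summation of geometric series give
$$\sum_{j<\ell}r_j\le\frac r2,\qquad \sum_{j<\ell}\frac{\rho_j}{r_j}\le\frac{50R}r,\qquad r_j\rho_j\ge\frac{r^2}{20},\qquad \frac{r_j^3}{\rho_j}\ge\frac{r^3}{8000R}. \tag{4}$$

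The *inner iteration with anchor $x$* starts from $y_0=x$ and is given by
$$p_i=\frac1i\,x+\frac{i-1}i\,y_{i-1},\qquad (y_i,u_i)\text{ an $\varepsilon$-step at }p_i,\qquad i=1,2,\dots \tag{5}$$

**Algorithm 1** Set $c_0=x_0$. For $j=0,\dots,\ell-1$, carry out the following stage. Put
$$B_j=\{z:\|z-c_j\|\le\rho_j\},\qquad G_jz=\sum_{l=0}^j\frac{r_l}{\rho_l}J(z-c_l),\qquad C_1=B_j.$$
For $t=1,2,\dots$, as long as $C_t\ne\emptyset$:

(a) Compute $x_t=P_{C_t}c_j$.

(b) Run (5) with anchor $x_t$. As soon as $\|u_i\|\le8r$, stop the whole algorithm and output $p_i$. Otherwise end the run at the first $i$ for which $i\|u_i\|\ge\Delta_j$ or $i=k_j$.

(c) For this $i$, set
$$g_t=u_i+G_jx_t,\qquad f_t(z)=\langle x_t-z,g_t\rangle-\eta\theta\rho_j\|g_t\|,\qquad C_{t+1}=\{z\in C_t:f_t(z)\ge0\}.$$

When $C_{T+1}=\emptyset$, choose weights $\omega_t\ge0$ with sum $1$ such that
$$\sum_{t=1}^T\omega_tf_t\le0\ \text{ on }B_j, \tag{6}$$
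and put $c_{j+1}=\sum_t\omega_tx_t$. If all the stages are completed, output $c_\ell$.

The cuts are deliberately deep enough to remove the whole ball. The certificate (6) of this fact then locates a regularized solution in a ball of half the radius.

We begin with an estimate for the inner iteration.

**Lemma 3.1** *In (5), put $a_i=x-y_i$ and $d_i=p_i-y_i$. Then, for every $i\ge1$,*
$$a_i=\frac1i\sum_{l=1}^il\,d_l,\qquad \langle a_i,u_i\rangle\ge\frac i2\|u_i\|^2-5i^2\varepsilon. \tag{7}$$

*Proof* By (5), $ia_i=(i-1)a_{i-1}+id_i$. This proves the first formula and shows that
$$(i-1)(a_{i-1}-a_i)=a_i-id_i,\qquad i(a_{i-1}-a_i)=a_{i-1}-id_i.$$
For $i\ge2$, Lemma 2.2(i) gives $\langle a_{i-1}-a_i,u_i-u_{i-1}\rangle\ge-4\varepsilon$. Multiplying by $i(i-1)$, we obtain
$$i\langle a_i,u_i\rangle-(i-1)\langle a_{i-1},u_{i-1}\rangle\ge i^2\langle d_i,u_i\rangle-i(i-1)\langle d_i,u_{i-1}\rangle-4i^2\varepsilon.$$
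By (3), $\langle d_i,u_i\rangle\ge\frac12\|d_i\|^2+\frac12\|u_i\|^2-\varepsilon$. Moreover,
$$i(i-1)\langle d_i,u_{i-1}\rangle\le\tfrac12i^2\|d_i\|^2+\tfrac12(i-1)^2\|u_{i-1}\|^2.$$
Hence $V_i=i\langle a_i,u_i\rangle-\frac12i^2\|u_i\|^2$ satisfies $V_i\ge V_{i-1}-5i^2\varepsilon$. Since $V_1\ge-\varepsilon$ by (3), we conclude that $V_i\ge-5i^3\varepsilon$. □

The next proposition makes no assumption on $S$.

**Proposition 3.2** *Under (C), Algorithm 1 is well defined, its output lies within $3R$ of $x_0$, and the number of calls is at most*
$$6\,\frac Rr\cdot\frac{\theta^2}{\delta(\eta\theta)}. \tag{8}$$

*Proof* We divide the proof into four steps.

**Step 1.** *The regularizing term is small.*

Each $c_{l+1}$ belongs to $B_l$. Therefore $\|z-c_l\|\le2\rho_l$ whenever $z\in B_j$ and $l\le j$. By (4),
$$\|G_jz\|\le r\qquad(z\in B_j). \tag{9}$$
In (c) we have $\|u_i\|>8r$, and so $0<\|g_t\|\le2\|u_i\|$.

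**Step 2.** *Every stage makes at most $2/\delta(\eta\theta)$ inner runs.*

Suppose that $x_t$ and $x_{t+1}$ are defined, and put $s_t=\|x_t-c_j\|$. Then $s_t\le s_{t+1}\le\rho_j$. Since $f_t(x_{t+1})\ge0$ and $g_t\ne0$, we have $\|x_{t+1}-x_t\|\ge\eta\theta\rho_j$. The midpoint of these two points lies in $C_t$. Thus (F2) gives
$$s_t\le s_{t+1}\Big(1-\delta\Big(\frac{\eta\theta\rho_j}{s_{t+1}}\Big)\Big)\le s_{t+1}-\rho_j\delta(\eta\theta).$$
Consequently there are at most $1+1/\delta(\eta\theta)\le2/\delta(\eta\theta)$ points $x_t$.

If $C_{T+1}=\emptyset$, the convex set $\{(f_1(z),\dots,f_T(z)):z\in B_j\}$ is disjoint from $\mathbb R_+^T$. A separating hyperplane supplies the weights in (6).

**Step 3.** *The bound (8) holds.*

Put $\kappa=R/r\ge1$. Since $\varepsilon\le r^2$, we have $\theta^2\kappa\ge\sqrt\kappa$. Also $\ell=\lceil\log_2\kappa\rceil\le2\sqrt\kappa$. By (4),
$$\sum_{j<\ell}k_j\le\ell+13\eta\theta^2\kappa\le3\theta^2\kappa.$$
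Together with Step 2, this proves (8).

**Step 4.** *The output is within $3R$ of $x_0$.*

If $\|u_l\|>8r$, Lemma 2.2(ii) gives $\|d_l\|\le2\|u_l\|$. So, as long as the algorithm has not stopped, (7) yields
$$\|a_i\|\le2\max_{l\le i}\,l\|u_l\|. \tag{10}$$
An output $p_i$ therefore satisfies $\|p_i-x_t\|\le\|a_{i-1}\|\le2\Delta_j\le R$. All the points $x_t$, and $c_\ell$, lie within $2R$ of $x_0$. □

Suppose now that $z_{-1}\in S$ and $\|z_{-1}-x_0\|\le R$. Put $G_{-1}=0$. By (F1), $A+G_j$ has a zero $z_j$, namely the value at $c_j$ of the metric resolvent of $A+G_{j-1}$ with parameter $\rho_j/r_j$.

**Proposition 3.3** *Assume (C). If $\|z_{j-1}-c_j\|\le\rho_j$ and stage $j$ is completed, then $z_j\in B_j$ and $\|z_j-c_{j+1}\|\le\rho_{j+1}$.*

*Proof* We write $\rho,\Delta,k$ for $\rho_j,\Delta_j,k_j$.

**Step 1.** *$z_j\in B_j$.*

Monotonicity of $A+G_{j-1}$ gives $\langle z_j-z_{j-1},J(z_j-c_j)\rangle\le0$. Hence $\|z_j-c_j\|\le\|z_{j-1}-c_j\|\le\rho$. By (9), the element $v=-G_jz_j$ of $Az_j$ satisfies $\|v\|\le r$.

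**Step 2.** *The last vector $u=u_i$ of the run with anchor $x_t$ satisfies*
$$\langle x_t-z_j,u-v\rangle\ge\frac\Delta4\|u\|-\frac{\Delta^2}{2k}-6k^2\varepsilon. \tag{11}$$

We have $\langle y_i-z_j,u-v\rangle\ge-\varepsilon$ and $\|v\|\le\|u\|/8$. By (10) and the stopping rule, $\|a_i\|\le2\max\{\Delta,i\|u\|\}$. Thus (7) gives
$$\langle x_t-z_j,u-v\rangle\ge\langle a_i,u-v\rangle-\varepsilon\ge\frac i2\|u\|^2-\frac{\|u\|}4\max\{\Delta,i\|u\|\}-6k^2\varepsilon.$$
If $i\|u\|\ge\Delta$, the first two terms on the right have sum at least $\Delta\|u\|/4$. Otherwise $i=k$ and $\|u\|<\Delta/k$, and their sum is at least
$$-\frac\Delta4\|u\|\ge\frac\Delta4\|u\|-\frac{\Delta^2}{2k}.$$

**Step 3.** *The two error terms in (11) total at most $\gamma r_j\rho/4$.*

The definition of $k$ gives $\Delta^2/(2k)\le128\eta r_j\rho=\gamma r_j\rho/8$. Using $\varepsilon\le\eta^2r^2$, $\theta^4\varepsilon\le r^3/R$ and (4), we also get
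$$6k^2\varepsilon\le12\varepsilon+\frac{3\eta^2\theta^4\varepsilon\rho^2}{4r_j^2}\le(240+6000)\,\eta^2r_j\rho\le\frac{\gamma r_j\rho}8.$$

**Step 4.** *Conclusion.*

Every summand of $G_j$ is monotone. Applying Lemma 2.3 to the last summand, we find
$$\langle x_t-z_j,G_jx_t-G_jz_j\rangle\ge\gamma r_j\big(\|x_t-z_j\|-\rho/4\big).$$
Add this to (11), and note that $\frac\Delta4\|u\|\ge\eta\theta\rho\|g_t\|$. By Step 3,
$$f_t(z_j)\ge\gamma r_j\big(\|x_t-z_j\|-\rho/2\big).$$
Since $z_j\in B_j$, (6) implies that $\|c_{j+1}-z_j\|\le\sum_t\omega_t\|x_t-z_j\|\le\rho/2$. □

We can now state the upper bound for an arbitrary modulus of convexity.

**Theorem 3.4** *Let $E$ be uniformly convex and smooth. Suppose that (C) holds and $\operatorname{dist}(x_0,S)\le R$. Then Algorithm 1 returns a point $x$ with $\operatorname{res}(x)\le9r$, and the number of $\varepsilon$-steps used is at most (8).*

*Proof* If the algorithm stops in (b), Lemma 2.2(ii) gives $\operatorname{res}(x)\le8r+2\sqrt\varepsilon\le9r$. Otherwise Proposition 3.3 and induction give $\|c_\ell-z_{\ell-1}\|\le\rho_\ell\le r$. By (9), the set $Az_{\ell-1}$ contains an element of norm at most $r$. Lemma 2.2(iii) then gives $\operatorname{res}(c_\ell)\le3r$. The count is Proposition 3.2. □

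**Corollary 3.5** *If $\delta(t)\ge a_0t^q$ and $\operatorname{dist}(x_0,S)\le R$, then $n$ $\varepsilon$-steps suffice to find a point with residual at most $9C_*\Phi_q(R,\varepsilon,n)$, where $C_*=\max\{6/(a_0\eta^q),1/\eta\}$.*

*Proof* The number (8) is at most $C_*M(R,r)$, where
$$M(R,r)=\max\Big\{\frac Rr,\Big(\frac{R^{q+2}\varepsilon^{q-2}}{r^{3q-2}}\Big)^{1/4}\Big\}.$$
Since $3q-2\ge4$, we have
$$M\big(R,c\,\Phi_q(R,\varepsilon,n)\big)\le n/c\qquad(c\ge1). \tag{12}$$
Take $r=C_*\Phi_q(R,\varepsilon,n)$. If $r\le R$, then (C) holds and Theorem 3.4 applies. If $r>R$, output $x_0$ and use Lemma 2.2(iii). □

This proves Theorem 1.2(i). The inner iteration alone gives the upper bound in Theorem 1.2(iii).

**Corollary 3.6** *If $\varepsilon\le R^2$, then $\mathcal E_n(E,R,\varepsilon)\le2R/n+10(R\varepsilon)^{1/3}$ for every uniformly convex and smooth $E$.*

*Proof* Run (5) for $k$ steps with anchor $x_0$. Take $z\in S$ with $\|z-x_0\|\le R$. Adding $\langle y_k-z,u_k\rangle\ge-\varepsilon$ to (7), we get $R\|u_k\|\ge\frac k2\|u_k\|^2-6k^2\varepsilon$. Hence $\|u_k\|\le2R/k+\sqrt{12k\varepsilon}$, and so $\operatorname{res}(p_k)\le2R/k+6\sqrt{k\varepsilon}$. Choose $k=\min\{n,\lfloor(R^2/\varepsilon)^{1/3}\rfloor\}$, with $k=n$ if $\varepsilon=0$. □

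### 3.2 The lower bound

In this subsection $x_0=0$, and every answer has the form (2). We assume that $E^*$ is a space of real sequences containing the unit vectors $e_j$, and we write $x(j)=\langle x,e_j\rangle$ for $x\in E$. We impose two conditions, with constants $q\ge2$, $0<b\le1$ and $D\ge1$.

(L1) The norm of $E^*$ is invariant under permutations and sign changes, and $\|e_1+\dots+e_N\|=N^{1/q'}$ for all $N$.

(L2) Every finitely supported $u\in E^*$ satisfies $|(J^{-1}u)(j)|\le D\|u\|_1^{1-b}|u_j|^b$ for all $j$.

**Theorem 3.7** *Let $E$ be uniformly convex and smooth, and assume (L1) and (L2). If $0\le\varepsilon\le R^2$ and $N=n+1$, then*
$$\mathcal E_n(E,R,\varepsilon)\ge\frac1{6D}\max\Big\{\sqrt\varepsilon,\ \frac R{N^{1-b+2/q}},\ \Big(\frac{R^{1+b}\varepsilon^{1-b}}{N^{4/q}}\Big)^{1/(3-b)}\Big\}. \tag{13}$$

*Proof* Fix a method. We may assume that it makes exactly $n$ calls.

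**Step 1.** *The term $\sqrt\varepsilon$.*

Take a unit vector $e\in E$. Put $e^*=Je$ and $A_\pm y=(\langle y,e^*\rangle\mp\sqrt\varepsilon)e^*$. These maximal monotone operators vanish at $\pm\sqrt\varepsilon\,e$. Answer a call $x$ by $y=x-\frac12\langle x,e^*\rangle e$. For $z\in E$ and $s=\langle y-z,e^*\rangle$,
$$\langle y-z,J(x-y)-A_\pm z\rangle=s(s\pm\sqrt\varepsilon)\ge-\varepsilon.$$
So the answers are admissible for both operators. The two residuals of an output $x$ are $\frac12|\langle x,e^*\rangle\mp\sqrt\varepsilon|$, and one of them is at least $\frac12\sqrt\varepsilon$.

**Step 2.** *A family of operators.*

Let $t\ge1$ be a parameter, and put
$$K=Dt^{1-b},\qquad m=\frac R{6KN^{1/q}},\qquad \tau=\frac{Km}N,\qquad W=\Big\{w\in\mathbb R^N_+:\sum_iw_i\le m\Big\}.$$
Define a skew-symmetric matrix $L$ and a vector $\zeta$ by
$$(Lw)_i=K\Big(\sum_{j<i}w_j-\sum_{j>i}w_j\Big),\qquad \zeta_i=3Km+3\tau(N-i).$$
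For distinct indices $\nu_1,\dots,\nu_N$, let $Px=(x(\nu_1),\dots,x(\nu_N))$. Then $P:E\to\mathbb R^N$ is onto and $P^*w=\sum_iw_ie_{\nu_i}$. Set
$$Ay=\{-P^*w:\ w\text{ minimizes }\langle Py+Lw-\zeta,\cdot\rangle\text{ on }W\}.$$
Thus $Ay=-P^*B(\zeta-Py)$, where $B=(L+N_W)^{-1}$ and $N_W$ is the normal cone operator. By (F1), $B$ is maximal monotone, so $A$ is monotone.

To see that $A$ is maximal, let $(x,v)$ be monotonically related to its graph. The operator $A$ is invariant under translations by $\ker P$. Hence $v$ annihilates $\ker P$, and $v=-P^*w$ for some $w$. As $P$ is onto, $(\zeta-Px,w)$ is monotonically related to the graph of $B$. Therefore $v\in Ax$.

Averaging over permutations and using (L1), we have
$$\|P^*w\|\ge N^{-1/q}\Big|\sum_iw_i\Big|\qquad(w\in\mathbb R^N). \tag{14}$$
By the Hahn–Banach theorem and reflexivity, there is $z\in E$ with $Pz=6Km(1,\dots,1)$ and $\|z\|\le6KmN^{1/q}=R$. Since $Pz\ge\zeta$, we have $0\in Az$.

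**Step 3.** *The answers.*

Let $x_1,\dots,x_n$ be the calls, and let $x_N$ be the output. By (L1), $\sum_{j\in I}|x(j)|\le\|x\|\,|I|^{1/q'}$ for every finite set $I$. Thus $x(j)\to0$ for each $x\in E$. When $x_k$ is presented, we can therefore choose a new index $\nu_k$ with $|x_l(\nu_k)|\le\tau$ for all $l\le k$. At the end,
$$|x_k(\nu_j)|\le\tau\qquad(1\le k\le j\le N). \tag{15}$$

To answer call $k$, put
$$d(w)=PJ^{-1}P^*w,\qquad F(w)=Px_k+d(w)+Lw-\zeta,\qquad \sigma(w)=\max\{0,d_k(w)-Kw_k-\tau\}.$$
Let $\widetilde F(w)$ be obtained by subtracting $\sigma(w)$ from the $k$th coordinate of $F(w)$. The map $d$ is continuous, being the gradient of a differentiable convex function on $\mathbb R^N$. By (F5), some $w$ in
$$W_k=\{w\in W:w_j=0\text{ for }j>k\}$$
minimizes $\langle\widetilde F(w),\cdot\rangle$ on $W_k$. We answer $y=x_k+J^{-1}P^*w$. This construction uses only $\nu_1,\dots,\nu_k$.

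**Step 4.** *These answers satisfy (2) if $t\ge N$ or $\varepsilon t^{3-b}\ge R^2N^{-2/q}$.*

For $j>k$ we have $d_j(w)=0$ by (L2), and $(Lw)_j-(Lw)_k=Kw_k$. Hence (15) gives
$$F_j(w)-F_k(w)\ge-2\tau-d_k(w)+Kw_k+3\tau\ge-\sigma(w).$$
Thus $\widetilde F_j(w)\ge\widetilde F_k(w)$ for $j>k$. Moving mass from these coordinates to coordinate $k$ cannot increase $\langle\widetilde F(w),\cdot\rangle$. So $w$ minimizes this functional on all of $W$. It follows that
$$\langle F(w),w'-w\rangle\ge\sigma(w)(w_k'-w_k)\ge-\sigma(w)w_k\qquad(w'\in W).$$

Now let $-P^*w'\in Ay'$, and put $F'=Py'+Lw'-\zeta$. Then $\langle F',w-w'\rangle\ge0$. Since $J(x_k-y)=-P^*w$ and $L$ is skew-symmetric,
$$\langle y-y',J(x_k-y)+P^*w'\rangle=\langle F(w)-F',w'-w\rangle\ge-\sigma(w)w_k.$$

It remains to estimate $\sigma(w)w_k$. By (L2), $d_k(w)\le Dm^{1-b}w_k^b$. If $w_k\ge m/t$, this is at most $Kw_k$, and $\sigma(w)=0$. If $w_k<m/t$, then $d_k(w)\le Km/t$. In that case $\sigma(w)=0$ when $t\ge N$, and for every $t$,
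$$\sigma(w)w_k\le\frac{Km^2}{t^2}\le\frac{R^2}{t^{3-b}N^{2/q}}.$$

**Step 5.** *The residual of the output.*

Write $J(x_N-Qx_N)=-P^*w$, where $w$ minimizes $\langle f,\cdot\rangle$ on $W$ for $f=Px_N+d(w)+Lw-\zeta$. By (15) and (L2),
$$f_N\le\tau+Dm+Km-3Km<0.$$
This forces $\sum_iw_i=m$, since otherwise $w_N$ could be increased. By (14),
$$\operatorname{res}(x_N)=\|P^*w\|\ge mN^{-1/q}=\frac R{6Dt^{1-b}N^{2/q}}. \tag{16}$$

The choice $t=N$ gives the second term of (13), which settles the case $\varepsilon=0$. For $\varepsilon>0$, put $X=R^2/(\varepsilon N^{2/q})$. If $X\ge1$, the choice $t=X^{1/(3-b)}$ in (16) gives the third term. If $X<1$, the third term equals
$$\sqrt\varepsilon\,N^{-1/q}X^{\frac12-\frac{1-b}{3-b}}\le\sqrt\varepsilon,$$
and Step 1 applies. □

## 4 Applications

### 4.1 Strong convergence with nonsummable errors

Let $E$ be smooth and $q$-uniformly convex, let $S\ne\emptyset$, and fix any $R>0$. Suppose that call number $k$ returns an $\varepsilon_k$-step, where $\{\varepsilon_k\}$ is a known nonincreasing sequence with limit $0$.

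**Algorithm 2** Put $D_1=E$. For $s=1,2,\dots$, let $n=2^s$, $\varepsilon=\varepsilon_n$ and $r=8C_*\Phi_q(R,\varepsilon,n)$. Use the calls numbered $n,\dots,2n-1$ as follows.

(a) Take a step $(y_s,u_s)$ at $b_s=P_{D_s}x_0$, and put $D_{s+1}=\{z\in D_s:\langle y_s-z,u_s\rangle\ge-\varepsilon\}$.

(b) For each $i\ge0$ with $2^{-i}R\ge r$, run Algorithm 1 from $b_s$ with radius $2^{-i}R$ and accuracy $r$. Take one more step $(y,u)$ at its output, and accept the output if $\|u\|\le10r$.

(c) Let $\hat x_s$ be the accepted output with the smallest radius, or $b_s$ if none is accepted. Spend the remaining calls arbitrarily.

**Theorem 4.1** *Under these assumptions, $\hat x_s\to P_Sx_0$ strongly, and*
$$\operatorname{res}(\hat x_s)\le88C_*\Phi_q(R,\varepsilon_{2^s},2^s)$$
*for all large $s$. The estimate holds for every $s$ if $R\ge2\operatorname{dist}(x_0,S)$.*

*Proof* **Step 1.** *The allotted calls suffice.*

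A run in (b), together with its test, uses at most $2C_*M(2^{-i}R,r)\le2^{1-i}C_*M(R,r)$ calls. By (12), the total in (b) is at most $n/2\le n-1$.

**Step 2.** *$b_s\to P_Sx_0$.*

We argue as in [23]. Each $D_s$ contains $S$. By (F4), $b_s$ converges to $p=P_{\bigcap D_s}x_0$. Since $b_{s+1}\in D_{s+1}$, (3) gives
$$\tfrac12\|u_s\|^2+\tfrac12\|b_s-y_s\|^2\le\|b_s-b_{s+1}\|\,\|u_s\|+2\varepsilon_{2^s}.$$
Hence $u_s\to0$ and $y_s\to p$. Passing to the limit in the definition of the enlargement and using maximality, we get $p\in S$. Therefore $p=P_Sx_0$.

**Step 3.** *Conclusion.*

The numbers $\beta_s=\operatorname{dist}(b_s,S)$ tend to $0$ and are at most $2\operatorname{dist}(x_0,S)$. Suppose that $\beta_s\le R$.

If $r>R$, then $\hat x_s=b_s$ and $\operatorname{res}(\hat x_s)\le r$. Otherwise some radius used in (b) lies between $\max\{r,\beta_s\}$ and twice that number. Its output is accepted, by Theorem 3.4 and Lemma 2.2(ii). That lemma and Proposition 3.2 now give
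$$\operatorname{res}(\hat x_s)\le11r,\qquad \|\hat x_s-b_s\|\le6\max\{r,\beta_s\}.$$
Since $r\to0$ as $s\to\infty$, the proof is complete. □

### 4.2 Minimum point problem

Let $f:E\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, and let $A=\partial f$. The duality gap of a pair $(y,u)$ in the problem of minimizing $f+\frac12\|\cdot-x\|^2$ is
$$\big[f(y)+f^*(u)-\langle y,u\rangle\big]+\big[\tfrac12\|x-y\|^2+\tfrac12\|u\|^2-\langle x-y,u\rangle\big].$$
Both brackets are nonnegative, and $\partial_\varepsilon f\subset(\partial f)^\varepsilon$. Thus every pair with gap at most $\varepsilon$ is an $\varepsilon$-step. Theorems 3.4 and 4.1 therefore apply when the proximal subproblems are stopped by their duality gap.

### 4.3 Variational inequality problem

Let $C\subset E$ be nonempty, closed and convex, and let $F:C\to E^*$ be monotone and hemicontinuous. The operator $A=F+N_C$ is maximal monotone [18], and its zeros solve the variational inequality for $F$ on $C$. Suppose that $y\in C$ satisfies
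$$\langle z-y,Fy-J(x-y)\rangle\ge-\varepsilon\qquad\forall z\in C.$$
For $v\in Az$ we have $\langle z-y,v-Fy\rangle\ge0$. Adding the two inequalities gives (2). Hence Theorems 3.4 and 4.1 also apply when each regularized variational inequality is solved up to a prescribed gap.

## 5 Examples

**Example 5.1** (The spaces $Z_q$) For $q=2$ take $Z_2=\ell_2$. Conditions (L1) and (L2) hold with $b=D=1$.

Let $q>2$ and $a=2/q'\in(1,2)$. For a real sequence $u$, define
$$h(s)=\sqrt{1+s^2}-1,\qquad H(u)=\sum_jh(u_j),\qquad \|u\|^2=\frac1I\int_0^\infty H(tu)^a\,\frac{dt}{t^3},$$
where $I=\int_0^\infty h(t)^at^{-3}\,dt<\infty$. The integral is even and homogeneous of degree two in $u$, and it is strictly convex where it is finite. It therefore defines a strictly convex norm on $Y_q=\{u:\|u\|<\infty\}$. This norm dominates the supremum norm, and $Y_q$ is complete by Fatou's lemma. Condition (L1) is immediate. We put $Z_q=Y_q^*$.

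**Step 1.** *$Z_q$ is smooth and $q$-uniformly convex.*

Since $|h'|\le1$, $0\le h''\le1$ and $h(t)\ge t^2/(2+|t|)$, we have
$$h(s+t)+h(s-t)-2h(s)\le\min\{t^2,2|t|\}\le4h(t).$$
On $(0,\infty)$ the function $\sqrt h$ increases and $\sqrt{h(s)}/s$ decreases, so $\sqrt h$ is subadditive. For $u,v\in Y_q$, write $H_0=H(u)$, $H_\pm=H(u\pm v)$ and $g=H(v)$. Summation and Minkowski's inequality give
$$H_++H_--2H_0\le4g,\qquad |\sqrt{H_\pm}-\sqrt{H_0}|\le\sqrt g.$$
We claim that
$$H_+^a+H_-^a-2H_0^a\le32\,(g^a+H_0^{a-1}g). \tag{17}$$
If $g\ge H_0$, this follows from $H_\pm\le4g$. If $g<H_0$, then $|H_\pm-H_0|\le3\sqrt{H_0g}$. For $s\ge-1$, Bernoulli's inequality for the exponent $a-1$ gives $(1+s)^a\le1+as+s^2$. Taking $s=H_\pm/H_0-1$, we bound the left side of (17) by $(4a+18)H_0^{a-1}g$. This proves the claim.

Apply (17) to $tu$ and $tv$, integrate, and use Hölder's inequality. For $\|v\|\le\|u\|=1$ we obtain
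$$\|u+v\|^2+\|u-v\|^2-2\le32\big(\|v\|^2+\|v\|^{2/a}\big)\le64\|v\|^{q'}.$$
Hence $\|u+v\|+\|u-v\|\le2+32\|v\|^{q'}$. By (F3), $Y_q$ is reflexive and $Z_q$ is $q$-uniformly convex. The space $Z_q$ is smooth because its dual $Y_q$ is strictly convex.

**Step 2.** *Condition (L2) holds with $b=2/q$.*

Let $u$ be finitely supported. Convexity justifies differentiation under the integral. Since $H(tu)\le t\|u\|_1$ and $|h'(s)|\le\min\{1,|s|\}$,
$$|(J^{-1}u)(j)|\le\frac a{2I}\|u\|_1^{a-1}\int_0^\infty t^{a-3}\min\{1,t|u_j|\}\,dt=\frac{a\,\|u\|_1^{a-1}|u_j|^{2-a}}{2I(a-1)(2-a)}.$$
Here $2-a=2/q$, as required.

For $b=2/q$, the three terms in (13) are
$$\sqrt\varepsilon,\qquad \frac RN,\qquad \Big(\frac{R^{q+2}\varepsilon^{q-2}}{N^4}\Big)^{1/(3q-2)}.$$
Since $N\le2n$, this proves Theorem 1.2(ii).

**Example 5.2** (The spaces $\ell_p$) Let $E=\ell_p$ with $2<p<\infty$. Then $|(J^{-1}u)(j)|=\|u\|_{p'}^{2-p'}|u_j|^{p'-1}$. So (L1) and (L2) hold with $q=p$, $b=1/(p-1)$ and $D=1$. For $\varepsilon\le R^2$ and $N=n+1$, Theorem 3.7 gives
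$$\mathcal E_n(\ell_p,R,\varepsilon)\ge\frac16\Big(\frac{R^p\varepsilon^{p-2}}{N^{4(p-1)/p}}\Big)^{1/(3p-4)}. \tag{18}$$
For $R=1$ and $\varepsilon=N^{-2}$, the right side is $\frac16N^{-\beta}$ with $\beta=(2p-4/p)/(3p-4)<1$. Hence no deterministic method achieves $O(R/n+\sqrt\varepsilon)$ in $\ell_p$.

As $p\to\infty$ with $R,\varepsilon,n$ fixed, the right side of (18) tends to $\frac16(R\varepsilon)^{1/3}$. Together with the bound $R/(6N)$ in $\ell_2$ and Corollary 3.6, this proves Theorem 1.2(iii).

**Remark 5.3** Suppose that call $k$ has tolerance $\varepsilon_k=k^{-\alpha}$, where $\alpha>0$. In every smooth and $q$-uniformly convex space, Theorem 4.1 gives strong convergence, with residual $O(n^{-\mu})$ after $n$ calls, where
$$\mu=\min\Big\{\frac\alpha2,\ \frac{4+\alpha(q-2)}{3q-2},\ 1\Big\}.$$
Answers admissible for $\varepsilon_n$ are admissible in each of the first $n$ calls. By Theorem 1.2(ii), no deterministic method has a better worst-case exponent in $Z_q$. For $q>2$, the regime changes at $\alpha=8/(q+2)$ and at $\alpha=3$. For $q=2$, it changes only at $\alpha=2$.

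**Remark 5.4** Let $\varepsilon$ be a small fixed multiple of $r^2$. The optimal number of calls needed to reach residual $r$ in $Z_q$ then has order $(R/r)^{(q+2)/4}$. In $\ell_p$ with $p>2$, Theorem 3.4 and (18) place the exponent between $p^2/(4(p-1))$ and $(p+2)/4$. These numbers differ by less than $1/4$. The exact exponent for $\ell_p$ is left open.
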